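# A SHORT PROOF OF GEOMETRIC CONVERGENCE FOR THE NESTED PARTITIONS METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nested Partitions (NP) method for simulation-based optimization moves as a Markov chain on a tree. Ólafsson and Shi (1998) gave an explicit geometric bound on the distance of this chain from stationarity. Their setting is an irreducible chain whose backtracking probability is smallest at the optimum and whose second eigenvalue dominates the negative ones in absolute value. Under the same assumptions we derive their bound from a telescoping sum and the triangle inequality, without conductance or Cheeger's inequality. The rate obtained is never worse than theirs, and their conductance bound follows from the same lemma.

## 1 INTRODUCTION

When the designs of a system can be compared only through noisy simulation, a search method needs some indication of how long to run. The NP method keeps one region of a hierarchy of partitions under study, and at each iteration it either refines that region or retreats from it. The optimum is read off from the stationary distribution of the resulting Markov chain, so the speed at which this distribution is approached is of direct interest.

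The main theorem of Ólafsson and Shi (1998), their Theorem 2, bounds this speed in terms of the depth of the tree and a single backtracking probability. Its proof uses two lemmas to reduce the conductance to whole branches of the tree, and estimates the mass of a branch by induction on levels. It then invokes Cheeger's inequality (Sinclair, 1993) and a total variation bound of Diaconis and Stroock (1991). The conductance approach to backtracking walks goes back to Sinclair and Jerrum (1989) and remains in use (Rohatgi et al., 2025). We know of no other proof of the NP bound, although the later journal treatment (Shi and Ólafsson, 2000) was not available to us for comparison.

Our proof rests on one observation. For functions vanishing at the root, composition with the parent map has an explicit norm bound, and sufficiently many compositions give zero. A function is therefore controlled by its increments through a finite geometric series. Under the original assumptions, listed in Section 2, the $L^2$ form of this observation gives the main theorem and the $L^1$ form gives the conductance bound. No minimizing set has to be identified, and the only outside result used is the spectral theorem for symmetric matrices.

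The ingredients have precedents. Summing increments along paths is the basis of the Poincaré bounds of Diaconis and Stroock (1991) and of their weighted version (Kahale, 1997). For Hardy inequalities on trees see Miclo (1999), Gantert, Nestoridi, and Schmid (2020), and López-García and Ojea (2021). The $L^2$ case of our lemma can also be reached by a weighted path argument. We avoid the choice of weights and the congestion estimate by applying the triangle inequality to shifted copies of one function, as in the classical proof of Hardy's inequality from Minkowski's. The closest inequality we know is that of Levi et al. (2022), for trees in which each vertex has the same mass as its children together. In that setting Martini et al. (2023) write the gradient as the identity minus a shift, as we do. What we add is the use of this device for the NP chain, with constants that recover the 1998 theorem in full.

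Section 2 describes the chain and the assumptions. Section 3 contains the complete proof. Section 4 explains its bearing on stopping criteria, Section 5 gives examples, and Section 6 concludes.

## 2 THE NP METHOD

Let $\Theta$ be a finite feasible region with at least two points. A fixed scheme splits $\Theta$ repeatedly until only singletons remain. The regions so formed are the vertices of a tree $\Sigma$ with root $\Theta$ and maximum depth $d^*\ge 1$. Write $\Sigma_0$ for the set of singletons and $\sigma_{opt}\in\Sigma_0$ for the optimal one. Let $s(\eta)$ be the parent of $\eta$, with the convention $s(\Theta)=\Theta$. Then the iterate $s^{d^*}$ sends every region to $\Theta$.

The method starts at $\Theta$. Each iteration samples the children of the current region and the complement of that region. Depending on the outcome, the method moves to a child, backtracks to the parent, or stays where it is. We need no further details, and our results hold for any transition matrix $P$ that permits only these moves and satisfies the stated assumptions. Put

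$$p=P(\sigma_{opt},s(\sigma_{opt})),\qquad C=\frac{1-p}{p}.$$

**(A1)** $P$ is irreducible. In particular $p>0$, and the stationary distribution $\pi$ is positive.

**(A2)** $P(\eta,s(\eta))\ge p$ for every $\eta\neq\Theta$.

Deleting an edge cuts the tree in two, and the stationary flows across the cut in the two directions are equal. Hence

$$\pi(\eta)P(\eta,\xi)=\pi(\xi)P(\xi,\eta)\qquad\text{for all }\eta,\xi\in\Sigma. \tag{1}$$

Thus $P$ is self-adjoint for $\langle f,g\rangle=\sum_\eta\pi(\eta)f(\eta)g(\eta)$, with real eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_{|\Sigma|}$.

**(A3)** $|\lambda_{|\Sigma|}|\le\lambda_2$.

All three assumptions are those of Ólafsson and Shi (1998). The first underlies the results they quote, and the second is imposed in the proof of their Theorem 1. The third is adopted at the start of their Section 3, and holds whenever every state has holding probability at least $\frac12$.

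## 3 GEOMETRIC CONVERGENCE RATE

**Definition 1** *For $f:\Sigma\to\mathbf R$ and $t\in\{1,2\}$, let*

$$\|f\|_t=\Big(\sum_{\eta}\pi(\eta)|f(\eta)|^t\Big)^{1/t},\qquad \nabla f=f-f\circ s,\qquad S_t=\sum_{j=0}^{d^*-1}C^{j/t}.$$

*Here $C^0=1$ even if $C=0$. Set*

$$\phi=\frac{p}{S_1},\qquad \gamma=\frac{p}{S_2^{\,2}}.$$

For $C\ne1$ we have $\phi=(1-C)p/(1-C^{d^*})$, which is the constant of Ólafsson and Shi. Both of their bounds come from the following lemma.

**Lemma 1** *Assume (A1) and (A2). For every $f:\Sigma\to\mathbf R$ and $t\in\{1,2\}$,*

$$\|f-f(\Theta)\|_t\le S_t\,\|\nabla f\|_t. \tag{2}$$

*Proof:* Let $\xi\neq\Theta$, and sum over its children $\eta$. By (A2), (1), and (A2) again,

$$p\sum_{s(\eta)=\xi}\pi(\eta)\le\sum_{s(\eta)=\xi}\pi(\eta)P(\eta,\xi)=\pi(\xi)\sum_{s(\eta)=\xi}P(\xi,\eta)\le(1-p)\pi(\xi).$$

Multiplying by $|g(\xi)|^t/p$ and summing over $\xi\ne\Theta$ gives

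$$\|g\circ s\|_t\le C^{1/t}\|g\|_t\qquad\text{whenever }g(\Theta)=0. \tag{3}$$

Since $s^{d^*}\equiv\Theta$, we have the telescoping sum

$$f-f(\Theta)=\sum_{j=0}^{d^*-1}(\nabla f)\circ s^j .$$

Every term vanishes at $\Theta$, so by (3) the $j$-th term has norm at most $C^{j/t}\|\nabla f\|_t$. The triangle inequality gives (2). □

We first take $t=1$. The result is Theorem 1 of Ólafsson and Shi, and it will not be needed for the main theorem.

**Definition 2** *For $\mathcal A\subseteq\Sigma$ let $F(\mathcal A)=\sum_{\eta\in\mathcal A,\,\xi\notin\mathcal A}\pi(\eta)P(\eta,\xi)$. The conductance $\Phi$ is the least value of $F(\mathcal A)/\pi(\mathcal A)$ over sets with $0<\pi(\mathcal A)\le\frac12$.*

**Theorem 1** *Under (A1) and (A2), $\Phi\ge\phi$.*

*Proof:* Let $f$ be the indicator of a set $\mathcal A$ with $\pi(\mathcal A)\le\frac12$. Then $|f-f(\Theta)|$ is the indicator of $\mathcal A$ or of its complement, so $\|f-f(\Theta)\|_1\ge\pi(\mathcal A)$. By (1), (A2), and Lemma 1,

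$$F(\mathcal A)=\sum_{\eta\ne\Theta}\pi(\eta)P(\eta,s(\eta))\,|\nabla f(\eta)|\ge p\|\nabla f\|_1\ge\phi\,\pi(\mathcal A).\qquad\square$$

Taking $t=2$ gives the main theorem. As usual, $\|\mu-\nu\|_{var}=\max_{\mathcal A}|\mu(\mathcal A)-\nu(\mathcal A)|=\frac12\sum_\eta|\mu(\eta)-\nu(\eta)|$.

**Theorem 2** *Under (A1) and (A2),*

$$1-\lambda_2\ \ge\ \gamma\ \ge\ \frac{\phi^2}{2}. \tag{4}$$

*If (A3) also holds, then for every $k\ge0$,*

$$\|P^k(\Theta,\cdot)-\pi\|_{var}\le\sqrt{\frac{1-\pi(\Theta)}{4\pi(\Theta)}}\,(1-\gamma)^k\le\sqrt{\frac{1-\pi(\Theta)}{4\pi(\Theta)}}\Big(1-\frac{\phi^2}{2}\Big)^k. \tag{5}$$

*Proof:* Let $f$ be a real eigenfunction for $\lambda_2$. It is orthogonal to the constants, so $\|f\|_2\le\|f-f(\Theta)\|_2$. By (1), the edge $\{\eta,s(\eta)\}$ contributes $\pi(\eta)P(\eta,s(\eta))(\nabla f(\eta))^2$ to $\langle f,f-Pf\rangle$. Hence (A2) and Lemma 1 give

$$(1-\lambda_2)\|f\|_2^2=\sum_{\eta\ne\Theta}\pi(\eta)P(\eta,s(\eta))\,(\nabla f(\eta))^2\ge p\|\nabla f\|_2^2\ge\gamma\|f\|_2^2 .$$

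Next, $(1+\sqrt C)S_1=\sum_{j=0}^{2d^*-1}C^{j/2}\ge S_2$ and $(1+\sqrt C)^2\le2(1+C)=2/p$. So $S_2^2\le 2S_1^2/p$, which says that $\gamma\ge\phi^2/2$. This proves (4).

The last step is the standard one (Diaconis and Stroock, 1991). Put $h_k(\eta)=P^k(\Theta,\eta)/\pi(\eta)-1$. By (1), $h_k=P^kh_0$. The function $h_0$ is orthogonal to the constants, and $\|h_0\|_2^2=(1-\pi(\Theta))/\pi(\Theta)$. By Cauchy–Schwarz and (A3),

$$2\|P^k(\Theta,\cdot)-\pi\|_{var}=\|h_k\|_1\le\|h_k\|_2\le\lambda_2^k\|h_0\|_2 .$$

Since $\lambda_2\ge0$ by (A3), inequality (5) follows from (4). □

In inequality (14) of Ólafsson and Shi, the quantity raised to the power $k$ is printed as

$$1-\frac{((1-C)p)^2}{2(1-C^{d^*})}=1-(1-C^{d^*})\frac{\phi^2}{2}.$$

This is at least $1-\phi^2/2$, so (5) implies the printed statement. A square appears to be missing from the denominator, since the printed quantity exceeds one when $C>1$. Their derivation and their stopping rule both correspond to $1-\phi^2/2$. Theorem 2 covers both readings. It also covers $C=1$, where $\phi=p/d^*$ and $\gamma=p/(d^*)^2$.

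## 4 STOPPING CRITERIA

Let $\mu_k$ be the empirical distribution of the first $k$ states. Let $\sigma_k^{(1)}$ and $\sigma_k^{(2)}$ be the most visited and second most visited singletons, and put $\Psi(k)=\frac12\big(\mu_k(\sigma_k^{(1)})-\mu_k(\sigma_k^{(2)})\big)$. The link between convergence and termination is Theorem 3 of Ólafsson and Shi. They refer elsewhere for its proof, so we include one.

**Theorem 3** *Assume (A1), and suppose that $\sigma_{opt}$ is the only maximizer of $\pi$ on $\Sigma_0$. If $\|\mu_k-\pi\|_{var}\le\Psi(k)$, then $\sigma_k^{(1)}=\sigma_{opt}$.*

*Proof:* For every singleton $\eta\ne\sigma_k^{(1)}$,

$$\pi(\eta)\le\mu_k(\sigma_k^{(2)})+\Psi(k)=\mu_k(\sigma_k^{(1)})-\Psi(k)\le\pi(\sigma_k^{(1)}).$$

So $\sigma_k^{(1)}$ maximizes $\pi$ on $\Sigma_0$. □

To obtain a computable rule, Ólafsson and Shi replace $\mu_k$ by $P^k(\Theta,\cdot)$ in the distance above, and estimate $p$ and $\pi(\Theta)$ by simulation. Since $\gamma$ depends only on $p$ and $d^*$, it can replace $\phi^2/2$ in their rule without further sampling. The two substitutions remain approximations, and we claim no error guarantee for the resulting rule.

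## 5 NUMERICAL EXAMPLES

To see how much is lost in (4), take the complete binary tree of depth $d^*$ and $0<p<1$. Each state other than the root backtracks with probability $p$. Each state other than a leaf moves to either child with probability $(1-p)/2$. Any remaining probability is a self-loop.

If depth one has stationary mass $m$, then by (1) depth $j$ has mass $mC^{j-1}$. Let $f$ equal $1$ on one branch below the root, $-1$ on the other, and $0$ at the root. Then $f$ has mean zero, $\|f\|_2^2=mS_1$, and $\langle f,f-Pf\rangle=pm$. Together with (4), this gives

$$\gamma\le1-\lambda_2\le\phi .$$

For $C\neq1$,

$$\frac{\phi}{\gamma}=\frac{\sqrt C+1}{|\sqrt C-1|}\cdot\frac{|C^{d^*/2}-1|}{C^{d^*/2}+1}<\frac{\sqrt C+1}{|\sqrt C-1|}.$$

On this family, therefore, $\gamma$ equals the spectral gap up to a factor independent of the depth. For fixed $C>1$ it has order $C^{-d^*}$, whereas $\phi^2/2$ has order $C^{-2d^*}$. With $p=1/5$ and $d^*=10$, the gap lies between $\gamma\approx1.9\times10^{-7}$ and $\phi\approx5.7\times10^{-7}$, while $\phi^2/2\approx1.6\times10^{-13}$.

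A second example shows that (A2) cannot be dropped for chains on trees. Take a root with two leaves $\sigma_{opt}$ and $\eta$, and for $0<\epsilon<1/8$ let

$$P(\Theta,\sigma_{opt})=\tfrac14,\qquad P(\sigma_{opt},\Theta)=\tfrac18,\qquad P(\Theta,\eta)=P(\eta,\Theta)=\epsilon,$$

with self-loops otherwise. Then (A1) and (A3) hold, $\pi(\Theta)=\pi(\eta)=\frac14$, and $\phi=\frac18$. However, $\Phi\le\epsilon$ and $\|P^k(\Theta,\cdot)-\pi\|_{var}\ge\frac14-k\epsilon$. So the conclusion of Theorem 1 fails, and so does (5) if $k$ is taken large and then $\epsilon$ small.

## 6 SUMMARY

Under the assumptions (A1)–(A3) of Ólafsson and Shi, geometric convergence of the NP chain follows from writing a function as the sum of its increments toward the root and bounding each term in norm. The argument retains their prefactor and gives a rate at least as good as theirs. Applied to indicator functions, it also gives their conductance bound.
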